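\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\smin}{s_{\mathrm{min}}}
\newcommand{\smax}{s_{\mathrm{max}}}
\newcommand{\mumax}{\mu_{\mathrm{max}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On Probability of Support Recovery for Arbitrary Dictionaries Using Few Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MUSIC algorithm identifies a support of size $\tau$ in any dictionary in which every $\tau+1$ columns are independent, but it needs $\tau$ snapshots. We prove that polylogarithmically many snapshots give nearly the same guarantee, in polynomial time, when the nonzero elements are independent and centered with bounded kurtosis. The support is arbitrary, and no incoherence or restricted isometry is assumed. It is enough that every $(1+\varepsilon)\tau$ columns are independent. At a given effective signal-to-noise ratio, their conditioning and the dynamic range of the signal enter only through logarithms. If both are polynomial in the number $N$ of columns, then $O(\log^2N)$ snapshots suffice. The result covers every noise level, and in strong noise it is within one logarithmic factor of an information-theoretic lower bound.
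\end{abstract}

\begin{IEEEkeywords}
Sparse Recovery, Support Recovery, Multiple Measurement Vectors, Sparse Bayesian Learning, MUSIC, Spark
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{et} $\mat A\in\mathbb R^{M\times N}$, $N\ge M$, be a deterministic dictionary with unit norm columns $\mat A_j$, and suppose that we observe the \emph{snapshots}
\begin{equation}\label{eq:model}
\vect y_l=\mat A\vect s_l+\vect w_l,\qquad l=1,\dots,L.
\end{equation}
The noise vectors $\vect w_l$ are white and Gaussian. The unknown vectors $\vect s_l$ share a support $\Lambda$ of size $\tau\ge1$, and the task is to find $\Lambda$. In direction of arrival estimation, for instance, $\Lambda$ is the set of source directions and $\mat A$ is dictated by the array.

For $L=1$, finding the sparsest solution is NP-hard~\cite{natarajan}. The usual remedies are greedy methods, such as Orthogonal Matching Pursuit (OMP), and convex relaxation. Both have versions for $L>1$~\cite{gribonval,eldar}.

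Uniqueness of the solution is governed by the \emph{spark} of $\mat A$, the smallest number of linearly dependent columns. Guarantees for efficient methods ask for much more, typically a small mutual coherence or restricted isometry constant. A dictionary with a large spark and strongly correlated columns meets neither requirement.

In this paper we show that a polylogarithmic number of snapshots nearly closes this gap, for every dictionary whose small sets of columns are at most polynomially ill-conditioned. Section~\ref{sec:motivation} reviews the closest earlier guarantees. Section~\ref{sec:analysis} contains the main result and its proof, and Section~\ref{sec:results} gives consequences and a lower bound.

\section{Motivation}\label{sec:motivation}

The mutual coherence of $\mat A$ is
\begin{equation}
\mumax=\max_{i\ne j}|\langle\mat A_i,\mat A_j\rangle|.
\end{equation}
For $L=1$, Ben-Haim et al.~\cite{benhaim} bound the probability that OMP finds $\Lambda$ when $\tau$ is at most of order $1/\mumax$. Miandji et al.~\cite{miandji} proposed to keep $\mat A$ deterministic, to model the nonzero elements as independent centered random variables, and to express the probability of success through sparsity, dynamic range and noise. We adopt that model, though not their bound, and ask whether coherence is needed at all.

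Throughout, the pairs $(\vect s_l,\vect w_l)$ are independent copies of $(\vect s,\vect w)$. Here $\vect w\sim\mathcal N(0,\sigma^2\mat I)$ is independent of $\vect s$, and $\Lambda$ is fixed and arbitrary. The elements $s_j$, $j\in\Lambda$, are independent and centered, and their powers $p_j=\E s_j^2$ satisfy
\begin{equation}\label{eq:moments}
0<\smin^2\le p_j\le\smax^2,\qquad \E s_j^4\le\kappa p_j^2
\end{equation}
for some $\kappa\ge3$. Their distributions are otherwise arbitrary and unknown. The value $\kappa=3$ covers Gaussian elements, and it covers arbitrary fixed magnitudes with random signs. Some condition of this kind is needed for further snapshots to be informative, since with very skewed distributions all the $\vect s_l$ may coincide.

The classical efficient guarantee that is free of coherence is the following.

\begin{thm}[MUSIC~\cite{schmidt,feng}]\label{thm:music}
Let $\sigma=0$ and let every $\tau+1$ columns of $\mat A$ be independent. If $[\vect s_1,\dots,\vect s_L]$ has rank $\tau$, then $\Lambda$ is the set of indices $j$ for which $\mat A_j$ lies in the span of $\vect y_1,\dots,\vect y_L$.
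\end{thm}

The rank condition forces $L\ge\tau$, and much work has addressed $L<\tau$. The subspace methods of~\cite{lee,kim} need $\tau-L$ elements of $\Lambda$ to be supplied by another algorithm. The average case analyses of~\cite{gribonval,eldar} assume incoherent or well conditioned columns. Rank aware pursuit~\cite{davies} is known to succeed with $O(\log N)$ snapshots for Gaussian dictionaries~\cite{blanchard}. Covariance methods~\cite{pal,fengler,khanna} can even handle $\tau>M$, but their bounds depend polynomially on the dynamic range or on conditioning, or concern the global maximum of a nonconvex likelihood. For arbitrary dictionaries and $L=1$, Chandrasekaran et al.~\cite{cms} obtain small prediction error when the support is uniformly random.

To our knowledge, no polynomial-time method was known to approach the guarantee of Theorem~\ref{thm:music} for general dictionaries and supports with $L\ll\tau$. Our analysis does so without estimating the signal subspace from the span of the data.

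\section{Convergence Analysis}\label{sec:analysis}

We begin with the main result. The symbols $C$ and $C_1$ denote absolute constants, and logarithms are natural.

\begin{thm}\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $K=\lceil(1+\varepsilon)\tau\rceil$. Assume that for some $\lambda>0$
\begin{equation}\label{eq:lambda}
\mat A_U^T\mat A_U\succeq\lambda^2\mat I\quad\text{for all }U\supseteq\Lambda\text{ with }|U|\le K.
\end{equation}
Define
\[
R=\frac{\smax^2}{\lambda^2\smin^2},\quad
\snr=\frac{\lambda^2\smin^2}{\sigma^2},\quad
g=\log\frac{\kappa N(2+\log R)}{\varepsilon\delta}.
\]
There is an algorithm with $O(LNM^2)$ arithmetic operations that returns exactly $\Lambda$ with probability at least $1-\delta$, provided that
\begin{equation}\label{eq:L}
L\ge C\,\frac{\kappa\,g\,(g+\log R)}{\varepsilon^2}
\left(1+\frac{\kappa}{\varepsilon^4\,\snr^2}\right)\log\frac2\delta .
\end{equation}
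The algorithm is given $\mat A,\sigma,\varepsilon,\delta$ and the bounds $\smin,\smax,\kappa,\lambda$. It is not given $\tau$ or the powers $p_j$.
\end{thm}

Let us compare Theorems~\ref{thm:music} and~\ref{thm:main}. Condition~\eqref{eq:lambda} holds for some $\lambda>0$ whenever the spark exceeds $K$, so the admissible sparsity is that of MUSIC up to a factor $1+\varepsilon$. The coherence may be as large as $1-N^{-100}$ and the dynamic range as large as $N^{100}$. As long as $R\le N^{O(1)}$ and $\snr\ge1$, with $\varepsilon,\delta,\kappa$ fixed, the number of snapshots drops from $\tau$ to $O(\log^2N)$. The case $\sigma=0$ is included.

The algorithm builds a matrix $\nu\mat Q$ that replaces the projector onto the noise subspace in MUSIC. Its inputs are $\alpha\in(0,1/20]$, $\delta\in(0,1)$ and a resolution $\nu\in(0,\smax^2]$. Set
\begin{equation}\label{eq:param}
\begin{gathered}
D=\log\frac{\smax^2}{\nu},\qquad h=C_1\log\frac{\kappa N(2+D)}{\alpha\delta},\\
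X=22h,\qquad \eta=\frac{\alpha}{3\kappa X},\qquad \Gamma=\frac{2\smax^2}{\alpha},\\
T_0=\Big\lceil\frac{2(D+h)}{\eta}\Big\rceil,\quad
T=\Big\lceil\frac{T_0}{\alpha}\Big\rceil,\quad
n=1+\Big\lfloor\frac{\kappa\sigma^4}{\alpha^2\nu^2}\Big\rfloor .
\end{gathered}
\end{equation}
Since $T=O(\kappa h(D+h)/\alpha^2)$, a sufficiently large $C_1$ ensures
\begin{equation}\label{eq:h}
e^h\ge\frac{N^2T^2}{\alpha\delta}\ge\frac{N}{\eta\alpha}\ge\frac{2N}{\alpha^2}.
\end{equation}

Start from $\nu_0=\smax^2$ and the weights $\gamma_{0,j}=\alpha\smax^2/N$. In round $t=0,\dots,T-1$, compute
\begin{equation}
\begin{gathered}
\Sig_t=\nu_t\mat I+\sum_{j=1}^N\gamma_{t,j}\mat A_j\mat A_j^T,\\
q_{t,j}=\mat A_j^T\Sig_t^{-1}\mat A_j,\qquad
\vect u_{t,j}=\Sig_t^{-1}\mat A_j/\sqrt{q_{t,j}}.
\end{gathered}
\end{equation}
Take a batch of $n$ snapshots that have not been used before, and form the scores
\begin{equation}\label{eq:score}
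z_{t,j}=\max\Big\{0,\;\frac1n\sum_{\vect y\in\text{batch}}\langle\vect u_{t,j},\vect y\rangle^2-\sigma^2\|\vect u_{t,j}\|_2^2\Big\}.
\end{equation}
Then update
\begin{align}
\gamma_{t+1,j}&=\min\Big\{\Gamma,\;\gamma_{t,j}(1-\eta+\eta z_{t,j})+\frac{\eta\alpha}{Nq_{t,j}}\Big\},\label{eq:update}\\
\nu_{t+1}&=\max\{\nu,\;(1-\eta/2)\nu_t\}.
\end{align}
Note that $\nu_t=\nu$ for $t\ge T_0$. The output is
\begin{equation}\label{eq:Q}
\mat Q=\frac1{T-T_0}\sum_{t=T_0}^{T-1}\Sig_t^{-1}.
\end{equation}

The rule~\eqref{eq:update} is a damped, online form of MacKay's fixed point update in sparse Bayesian learning~\cite{tipping,wipf}. Its additive term plays the role of weight sharing in online learning~\cite{herbster}. Up to scaling, $\vect u_{t,j}$ is the Capon beamformer~\cite{capon} for the covariance $\Sig_t$. Our contribution is the following guarantee, which makes no assumption on the dictionary.

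\begin{thm}\label{thm:Q}
For every $\mat A$ and $\Lambda$, the matrix~\eqref{eq:Q} satisfies $0\prec\nu\mat Q\preceq\mat I$ and
\begin{gather}
\Pr\big\{\mat A_j^T\mat Q\mat A_j\le2/p_j\ \ \forall j\in\Lambda\big\}\ge1-\delta,\label{eq:cover}\\
\E\tr(\mat I-\nu\mat Q)\le(1+16\alpha)\tau.\label{eq:trace}
\end{gather}
\end{thm}

Thus for small $\nu$ the matrix $\nu\mat Q$ nearly annihilates every true column, while suppressing only about $\tau$ dimensions in total. The reason is that the expected score of a true column is at least $p_jq_{t,j}$, whatever its correlations with the other columns. Its weight is bounded, so $p_jq_{t,j}$ cannot average much more than one. The sum of these $\tau$ quantities, in turn, limits the number of dimensions that all the weights together can sustain.

To make this precise, let $\E_t$ denote expectation given the batches before round $t$, and define
\[
\mat C=\sum_{j\in\Lambda}p_j\mat A_j\mat A_j^T,\qquad
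m_{t,j}=\vect u_{t,j}^T\mat C\,\vect u_{t,j}.
\]
For $j\in\Lambda$, put $x_{t,j}=p_jq_{t,j}$ and $\bar x_{t,j}=\min\{x_{t,j},X\}$. The next lemma describes one round. It is proved in the Appendix.

\begin{lem}\label{lem:round}
For every $j\in\{1,\dots,N\}$,
\begin{equation}\label{eq:lem1}
\E_t\,z_{t,j}\le m_{t,j}+2\alpha .
\end{equation}
For every $j\in\Lambda$,
\begin{equation}\label{eq:lem2}
\E_t\,\frac{\gamma_{t,j}}{\gamma_{t+1,j}}\le
\exp\Big(\eta\big[1+2\alpha-(1-\alpha)\bar x_{t,j}\big]\Big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
The matrix inequalities follow from $\Sig_t\succeq\nu\mat I$. The weights never exceed $\Gamma$, so $\gamma_{t+1,j}\ge(1-\eta)\gamma_{t,j}$ and $\Sig_{t+1}\succeq(1-\eta)\Sig_t$. Also, $\Sig_t\succeq\gamma_{t,j}\mat A_j\mat A_j^T$ gives $\gamma_{t,j}q_{t,j}\le1$. Hence, for $j\in\Lambda$,
\begin{equation}\label{eq:facts}
x_{0,j}\le1,\qquad x_{t+1,j}\le\frac{x_{t,j}}{1-\eta},\qquad x_{t,j}\le\frac{p_j}{\gamma_{t,j}}.
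\end{equation}

\emph{Step 1: growth of the true weights.}
Iterating~\eqref{eq:lem2} shows that, for $j\in\Lambda$ and $0\le r<t\le T$,
\[
\E\Big\{\frac{\gamma_{r,j}}{\gamma_{t,j}}
\exp\Big(\eta\sum_{i=r}^{t-1}\big[(1-\alpha)\bar x_{i,j}-1-2\alpha\big]\Big)\Big\}\le1 .
\]
Let $\mathcal E$ be the event that for all such $j,r,t$
\begin{equation}\label{eq:growth}
\eta\sum_{i=r}^{t-1}\big[(1-\alpha)\bar x_{i,j}-1-2\alpha\big]
\le h+\log\frac{\gamma_{t,j}}{\gamma_{r,j}}.
\end{equation}
Markov's inequality, a union bound and~\eqref{eq:h} give
\begin{equation}\label{eq:Ec}
\Pr\{\mathcal E^c\}\le NT^2e^{-h}\le\alpha\delta/N.
\end{equation}

\emph{Step 2: on $\mathcal E$, no $x_{t,j}$ exceeds $X$.}
Suppose that $t\le T$ is the first time at which $x_{t,j}>X$, for some fixed $j\in\Lambda$. Let $\ell=\lceil1/(2\eta)\rceil$, so that $(1-\eta)^\ell\ge1-\ell\eta\ge1/3$. Since $X>3$, \eqref{eq:facts} implies that $r=t-\ell\ge1$ and that $X/3<x_{i,j}\le X$ for $r\le i<t$. The left-hand side of~\eqref{eq:growth} is therefore at least
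\[
\tfrac12\big[(1-\alpha)X/3-1-2\alpha\big]>2h,
\]
where we used $X=22h$ and $h\ge1$.

On the other hand, $q_{r-1,j}\le X/p_j$, so the additive term in~\eqref{eq:update} gives $\gamma_{r,j}\ge\eta\alpha p_j/(NX)$. By~\eqref{eq:facts}, $\gamma_{t,j}\le p_j/X$. The right-hand side of~\eqref{eq:growth} is thus at most $h+\log(N/(\eta\alpha))\le2h$, a contradiction.

So $\bar x_{t,j}=x_{t,j}$ on $\mathcal E$. Now apply~\eqref{eq:growth} with $r=0$ and $t=T$. We have $\gamma_{T,j}/\gamma_{0,j}\le2N/\alpha^2\le e^h$ and $2h/\eta\le T_0\le\alpha T$. Consequently, on $\mathcal E$,
\begin{equation}\label{eq:sumx}
\sum_{t<T}x_{t,j}\le\frac{1+3\alpha}{1-\alpha}\,T\le(1+5\alpha)T
\qquad\forall j\in\Lambda.
\end{equation}
Dividing by $T-T_0\ge(1-\alpha)T$ proves~\eqref{eq:cover}.

\emph{Step 3: the trace.}
Define
\[
d_t=\tr(\mat I-\nu_t\Sig_t^{-1})=\sum_j\gamma_{t,j}q_{t,j},\qquad
\Phi_t=\log\det\frac{\Sig_t}{\nu_t}.
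\]
Then $0\le d_t\le N$, $\Phi_t\ge0$ and $\Phi_0\le\alpha$. Let $\rho_t=\nu_{t+1}/\nu_t$ and $c_t=(\rho_t-1+\eta)/\eta$. These numbers are deterministic. They satisfy $1\le1/\rho_t\le1+\alpha$ and $c_t\ge1/2$, and both equal one for $t\ge T_0$. Concavity of $\log\det$ and~\eqref{eq:update} give
\begin{align}
\Phi_{t+1}-\Phi_t&\le\sum_jq_{t,j}\Big(\frac{\gamma_{t+1,j}}{\rho_t}-\gamma_{t,j}\Big)\nonumber\\
&\le\frac{\eta}{\rho_t}\Big(\sum_j\gamma_{t,j}q_{t,j}z_{t,j}+\alpha-c_td_t\Big).\label{eq:phi}
\end{align}
The weighted test vectors obey
\[
\sum_j\gamma_{t,j}q_{t,j}\vect u_{t,j}\vect u_{t,j}^T
=\Sig_t^{-1}(\Sig_t-\nu_t\mat I)\Sig_t^{-1}\preceq\Sig_t^{-1},
\]
and therefore
\[
\sum_j\gamma_{t,j}q_{t,j}m_{t,j}\le\tr(\Sig_t^{-1}\mat C)=\sum_{j\in\Lambda}x_{t,j}.
\]
Combining this with~\eqref{eq:lem1} and~\eqref{eq:phi} yields
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}-\Phi_t\le\frac{\eta}{\rho_t}
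\Big(\sum_{j\in\Lambda}x_{t,j}+\alpha-(c_t-2\alpha)d_t\Big).
\end{equation}

Let $T^*$ be the first $t<T$ such that $\sum_{i\le t}x_{i,j}>(1+5\alpha)T$ for some $j\in\Lambda$, and let $T^*=T$ if there is none. The event $\{t<T^*\}$ is determined before batch $t$ is drawn. We may therefore sum~\eqref{eq:drift} over $t<T^*$ and take expectations. Using $\Phi_{T^*}\ge0$, $1/\eta\le T$ and $\tau\ge1$, we obtain
\begin{align*}
\E\sum_{t<T^*}(c_t-2\alpha)d_t
&\le\frac\alpha\eta+(1+\alpha)\big[(1+5\alpha)\tau+\alpha\big]T\\
&\le(1+9\alpha)\tau T .
\end{align*}
All terms on the left are nonnegative, and $T^*=T$ on $\mathcal E$ by~\eqref{eq:sumx}. The trace $d=\tr(\mat I-\nu\mat Q)$ is the average of $d_t$ over $T_0\le t<T$. Hence
\[
\E\{d\,1_{\mathcal E}\}\le\frac{(1+9\alpha)\tau}{(1-2\alpha)(1-\alpha)}\le(1+15\alpha)\tau .
\]
Finally, $d\le N$ and~\eqref{eq:Ec} give $\E\{d\,1_{\mathcal E^c}\}\le\alpha$. This proves~\eqref{eq:trace}.
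\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=\varepsilon/100$, $\nu=\alpha\lambda^2\smin^2$ and $J=\lceil\log(3/\delta)\rceil$. Since $\lambda\le1$, we have $\nu\le\smax^2$. Run the iteration $J$ times on disjoint sets of snapshots, with $\alpha\delta/J$ in place of $\delta$. Each run produces a list
\[
S=\{j:\ \mat A_j^T\mat Q\mat A_j\le2/\smin^2\}.
\]

Consider one run, and let $\mathcal G$ be the event in~\eqref{eq:cover}. On $\mathcal G$ we have $\Lambda\subseteq S$. Put $k=\min\{|S|,K\}$, choose $U$ with $\Lambda\subseteq U\subseteq S$ and $|U|=k$, and let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mat A_U$. By~\eqref{eq:lambda}, $\boldsymbol\Pi$ has rank $k$ and $\lambda^2\boldsymbol\Pi\preceq\mat A_U\mat A_U^T$. Since $\mat I-\nu\mat Q\succeq0$,
\begin{align}
\tr(\mat I-\nu\mat Q)&\ge k-\nu\tr(\boldsymbol\Pi\mat Q)\nonumber\\
&\ge k-\frac{\nu}{\lambda^2}\sum_{j\in U}\mat A_j^T\mat Q\mat A_j
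\ge(1-2\alpha)k.\label{eq:list}
\end{align}
With~\eqref{eq:trace} this gives $\E\{k1_{\mathcal G}\}\le(1+20\alpha)\tau$. As $\Pr\{\mathcal G\}\ge1-\alpha$, the nonnegative variable $(k-\tau)1_{\mathcal G}$ has mean at most $21\alpha\tau$. Markov's inequality and $K-\tau\ge\varepsilon\tau$ now show that
\[
\Pr\{|S|\ge K\}\le21\alpha/\varepsilon+\alpha<1/e.
\]
From now on let $S$ be the shortest of the $J$ lists. Except with probability $\alpha\delta+e^{-J}\le2\delta/3$,
\begin{equation}\label{eq:short}
\Lambda\subseteq S\quad\text{and}\quad|S|<K.
\end{equation}

It remains to prune $S$, which we do with fresh snapshots. Assume~\eqref{eq:short}. For $j\in S$, let $\vect v_j$ be the corresponding row of the pseudo-inverse of $\mat A_S$. Then $\|\vect v_j\|_2\le1/\lambda$ and $\langle\vect v_j,\vect y\rangle=s_j+\langle\vect v_j,\vect w\rangle$.

Average $\langle\vect v_j,\vect y\rangle^2-\sigma^2\|\vect v_j\|_2^2$ over a batch of $n'=\lceil16\kappa(1+1/\snr)^2\rceil$ snapshots. The result has mean $p_j$, where $p_j=0$ for $j\notin\Lambda$. By~\eqref{eq:fourth} in the Appendix, its variance is at most $\kappa(p_j+\sigma^2/\lambda^2)^2/n'$. By Chebyshev's inequality, comparing it with $\smin^2/2$ decides whether $j\in\Lambda$ with error probability at most $1/4$. By Hoeffding's inequality, a majority vote over $\lceil8\log(3N/\delta)\rceil$ batches is correct for all $j\in S$, except with probability $\delta/3$.

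For these parameters $h=O(g)$ and $D=\log(R/\alpha)$. The number of snapshots used is $JnT+O(n'g)$, which is within~\eqref{eq:L}. Each round takes $O(NM^2+nNM)$ operations, which gives the stated cost.
\end{proof}

Both proofs apply to complex dictionaries, such as array manifolds, after replacing transposes by adjoints and squares by squared moduli.

\section{Consequences and Limits}\label{sec:results}

In this section we examine the effect of sparsity, coherence, dynamic range and noise. All comparisons are analytical. We first show that an inverse polynomial $\lambda$ is typical even when $\tau$ is close to $M$.

\begin{cor}\label{cor:generic}
Fix $\varepsilon\in(0,1/2)$, $\delta$ and $\kappa$. Take any dictionary, add independent $\mathcal N(0,\beta^2)$ variables to its entries, where $N^{-O(1)}\le\beta\le1$, and normalize the columns. With probability at least $1-2^{-M}-Ne^{-2N}$, the resulting dictionary has the following property. Every support of size $\tau\le(1-2\varepsilon)M$ is identified with probability $1-\delta$ from $O(\log^2N)$ snapshots, whenever $\smax/\smin\le N^{O(1)}$ and
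\[
\sigma\le\lambda\smin,\qquad \lambda=\frac{\beta}{4N}(2N)^{-1/\varepsilon}.
\]
\end{cor}

\begin{proof}
Let $K'=\lceil(1-\varepsilon)M\rceil$, so that $K\le K'\le M$, and let $\zeta=(2N)^{-1/\varepsilon}$. Condition on $K'-1$ perturbed columns. Their orthogonal complement has dimension at least $\varepsilon M$. In an orthonormal basis of it, another perturbed column has independent Gaussian coordinates, each of which lies in $[-\zeta\beta,\zeta\beta]$ with probability at most $\zeta$. Its distance from the span is thus at most $\zeta\beta$ with probability at most $(2N)^{-M}$.

There are at most $N^M$ choices of these columns. Except with probability $2^{-M}$, every $K'$ columns therefore have smallest singular value at least $\zeta\beta/\sqrt{N}$. By Gaussian concentration, all column norms are at most $4\sqrt N$, except with probability $Ne^{-2N}$. Hence~\eqref{eq:lambda} holds after normalization, and Theorem~\ref{thm:main} applies.
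\end{proof}

The dictionary $[\mat I,\mat H]$ of~\cite{benhaim,miandji}, with $\mat H$ a normalized Hadamard matrix, has $\mumax=M^{-1/2}$, but its spark can be of order $\sqrt M$. For such dictionaries coherence alone still yields a short list, on every support of size up to a constant times $M$.

\begin{cor}\label{cor:coherence}
In Theorem~\ref{thm:main}, replace~\eqref{eq:lambda} by $\tau\mumax^2\le\varepsilon/800$, and put $\lambda=1/2$. With probability at least $1-\delta$, the shortest list contains $\Lambda$ and has fewer than $(1+\varepsilon)\tau$ elements.
\end{cor}

\begin{proof}
For $|U|=k\le K\le2\tau$ we have $\|\mat A_U^T\mat A_U-\mat I\|_F^2\le\mumax^2k^2$. So at most $4\mumax^2k^2\le\alpha k$ eigenvalues of $\mat A_U^T\mat A_U$ are below $1/2$. There is thus a projector $\boldsymbol\Pi\preceq2\mat A_U\mat A_U^T$ of rank at least $(1-\alpha)k$. For $U\subseteq S$ it satisfies $\nu\tr(\boldsymbol\Pi\mat Q)\le4\nu k/\smin^2=\alpha k$. The conclusion of~\eqref{eq:list} therefore still holds, and~\eqref{eq:short} follows as before.
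\end{proof}

With no condition on $\mat A$ the support need not be identifiable, but the signal can still be denoised. An oracle that knows $\Lambda$ and projects onto the range of a full rank $\mat A_\Lambda$ has mean squared error $\sigma^2\tau$.

\begin{cor}\label{cor:oracle}
Let $0<\sigma\le\smax$. Compute $\mat Q$ with $\nu=\alpha\sigma^2$ and $\delta=\nu/\smax^2$, which takes $O(\kappa^2\alpha^{-6}\log^2(\kappa N\smax/(\alpha\sigma)))$ snapshots. For every $\mat A$ and $\Lambda$, a further snapshot $\vect y=\mat A\vect s+\vect w$ satisfies
\[
\E\|(\mat I-\nu\mat Q)\vect y-\mat A\vect s\|_2^2\le(1+19\alpha)\sigma^2\tau .
\]
\end{cor}

\begin{proof}
Given $\mat Q$, the mean squared error equals $\nu^2\tr(\mat Q^2\mat C)+\sigma^2\tr((\mat I-\nu\mat Q)^2)$. Since $0\prec\nu\mat Q\preceq\mat I$, this is at most $\nu\tr(\mat Q\mat C)+\sigma^2\tr(\mat I-\nu\mat Q)$. The first term is at most $2\nu\tau$ on the event in~\eqref{eq:cover}, and at most $\tau\smax^2$ always, so its mean is at most $3\nu\tau$. The second term is bounded by~\eqref{eq:trace}.
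\end{proof}

Lastly, we consider what any method can achieve. The following bound is a standard application of Fano's inequality; see~\cite{tang} for bounds of this kind.

\begin{thm}\label{thm:lower}
Let $\sigma>0$ and let the nonzero elements be Gaussian. Fix a set $\Lambda_0$ of $\tau-1$ indices with power $\smax^2$, and add one unknown index $j$ with power $\smin^2$. Put
\[
\mat C_0=\sigma^2\mat I+\smax^2\mat A_{\Lambda_0}\mat A_{\Lambda_0}^T,\quad
\chi=\smin^2\max_{j\notin\Lambda_0}\mat A_j^T\mat C_0^{-1}\mat A_j .
\]
A method that succeeds with probability at least $1/2$ for every $j$ needs
\[
L\ge2\chi^{-2}\log\frac{N-\tau+1}{4}.
\]
\end{thm}

\begin{proof}
Let $\chi_j=\smin^2\mat A_j^T\mat C_0^{-1}\mat A_j$. Under hypothesis $j$, the Kullback--Leibler divergence of one snapshot from $\mathcal N(0,\mat C_0)$ is $\frac12(\chi_j-\log(1+\chi_j))\le\chi^2/4$. The mutual information between a uniform $j$ and the data is thus at most $L\chi^2/4$. Fano's inequality requires it to be at least $\frac12\log(N-\tau+1)-\log2$.
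\end{proof}

Two limits follow. First, suppose that $\tau>M$ and that $\mat A_{\Lambda_0}$ has rank $M$. Then $\chi=O(\smin^2/\smax^2)$, with a constant depending only on $\mat A$. However small the noise, $L$ must grow quadratically in the dynamic range $\smax^2/\smin^2$. The range $\tau\le(1-2\varepsilon)M$ in Corollary~\ref{cor:generic} is therefore optimal, up to $\varepsilon$, among guarantees that are logarithmic in the dynamic range.

Second, let $\mat B$ have unit norm columns, any $K$ of which have smallest singular value at least $1/2$. For $\rho\in(0,1)$, let $\mat A_j$ be the vector $\rho\mat B_j$ with the extra coordinate $\sqrt{1-\rho^2}$. Then~\eqref{eq:lambda} holds with $\lambda=\rho/2$. If $\tau\ge2$, $i\in\Lambda_0$ and $\smax\ge\sigma/\rho$, then
\[
\mat A_j^T\mat C_0^{-1}\mat A_j\le\frac{2}{\smax^2}+\frac{2\|\mat A_j-\mat A_i\|_2^2}{\sigma^2}\le\frac{10\rho^2}{\sigma^2},
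\]
so that $\chi\le40\,\snr$. For $N\ge2\tau$, every method then needs $\Omega(\snr^{-2}\log N)$ snapshots. When $\snr\le1$ and $R\le N^{O(1)}$, with $\varepsilon,\delta,\kappa$ fixed, \eqref{eq:L} exceeds this by a factor $O(\log N)$.

\section{Conclusions}\label{sec:conclusion}

We have shown that independent centered amplitudes allow polynomial-time support recovery almost up to the spark, without any incoherence. The number of snapshots is polylogarithmic in the dictionary size, the conditioning and the dynamic range, whereas MUSIC needs $\tau$. The result does not cover a single snapshot or OMP itself, and the constants have not been optimized. It remains open whether $O(\log N)$ snapshots suffice, and whether the dependence on $R$ can be removed when there is no noise.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:round}]
For a fixed vector $\vect u$, the variable $\langle\vect u,\vect y\rangle$ is a sum of independent centered terms $Y_i$ with $\E Y_i^4\le\kappa(\E Y_i^2)^2$. Since $\kappa\ge3$,
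\begin{align}
\E\langle\vect u,\vect y\rangle^4&=\sum_i\E Y_i^4+3\sum_{i\ne i'}\E Y_i^2\,\E Y_{i'}^2\nonumber\\
&\le\kappa\big(\vect u^T\mat C\vect u+\sigma^2\|\vect u\|_2^2\big)^2.\label{eq:fourth}
\end{align}

Fix $t$ and $j$, condition on the earlier batches, and drop both indices. Put $b=\sigma^2\|\vect u\|_2^2$ and $\theta=\sqrt{\kappa/n}$. From $\Sig^{-2}\preceq\Sig^{-1}/\nu$ we get $b\le\sigma^2/\nu$, so $\theta b\le\alpha$ by~\eqref{eq:param}. Write $z=\max\{0,\xi\}$ as in~\eqref{eq:score}. Then $\xi\ge-b$ and $\E\xi=m$. By~\eqref{eq:fourth}, the standard deviation of $\xi$ is at most $\theta(m+b)$.

If $m\le b$, then $\E(z-\xi)\le\E|\xi-m|\le2\theta b$. If $m>b$, then
\[
\E(z-\xi)\le b\Pr\{\xi<0\}\le b\,\frac{\E|\xi-m|}{m}\le2\theta b.
\]
In both cases~\eqref{eq:lem1} follows.

Now let $j\in\Lambda$. Keeping only the $j$th term of $\mat C$ gives
\[
m\ge p_j\langle\vect u,\mat A_j\rangle^2=p_jq=x\ge\bar x>0 .
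\]
Let $z'=z\bar x/m$. Then $0\le z'\le z$ and $\E z'\ge\bar x$. Moreover,
\[
\E z^2\le m^2+2\theta^2m^2+2\theta^2b^2\le3\kappa m^2+2\alpha^2,
\]
so $\E z'^2\le3\kappa\bar x^2+2\alpha^2$. Denote the updated weight by $\gamma'$, and note that $1/(1-\eta)\le e^{\eta(1+\alpha)}$.

If $\gamma>\Gamma/2$, then $x\le p_j/\gamma\le\alpha$. In this case~\eqref{eq:lem2} follows from $\gamma/\gamma'\le1/(1-\eta)$.

If $\gamma\le\Gamma/2$, we use $1-\eta+\eta z\ge(1-\eta)(1+\eta z')$. For $v\ge0$, both $1/2$ and $1/(1+v)$ are at most $1-v+v^2$. Hence
\[
\frac{\gamma}{\gamma'}\le\max\Big\{\frac12,\frac1{1-\eta+\eta z}\Big\}
\le\frac{1-\eta z'+\eta^2z'^2}{1-\eta}.
\]
Since $3\kappa\eta\bar x\le\alpha$ and $2\alpha^2\eta\le\alpha$, the numerator has mean at most $1-\eta(1-\alpha)\bar x+\eta\alpha$. The inequality $1+v\le e^v$ now gives~\eqref{eq:lem2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{natarajan} B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, 1995.

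\bibitem{gribonval} R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.

\bibitem{eldar} Y.~C. Eldar and H.~Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

\bibitem{benhaim} Z.~Ben-Haim, Y.~C. Eldar, and M.~Elad, ``Coherence-based performance guarantees for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~10, 2010.

\bibitem{miandji} E.~Miandji, M.~Emadi, J.~Unger, and E.~Afshari, ``On probability of support recovery for orthogonal matching pursuit using mutual coherence,'' arXiv:1706.09288, 2017.

\bibitem{schmidt} R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol.~34, no.~3, 1986.

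\bibitem{feng} P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. IEEE ICASSP}, 1996.

\bibitem{lee} K.~Lee, Y.~Bresler, and M.~Junge, ``Subspace methods for joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{kim} J.~M. Kim, O.~K. Lee, and J.~C. Ye, ``Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.

\bibitem{davies} M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\bibitem{blanchard} J.~D. Blanchard and M.~E. Davies, ``Recovery guarantees for rank aware pursuits,'' \emph{IEEE Signal Process. Lett.}, vol.~19, no.~7, 2012.

\bibitem{pal} P.~Pal and P.~P. Vaidyanathan, ``Pushing the limits of sparse support recovery using correlation information,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~3, 2015.

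\bibitem{fengler} A.~Fengler, S.~Haghighatshoar, P.~Jung, and G.~Caire, ``Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021.

\bibitem{khanna} S.~Khanna and C.~R. Murthy, ``On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~11, 2022.

\bibitem{cms} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.

\bibitem{tipping} M.~E. Tipping, ``Sparse Bayesian learning and the relevance vector machine,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.

\bibitem{wipf} D.~P. Wipf and B.~D. Rao, ``An empirical Bayesian strategy for solving the simultaneous sparse approximation problem,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~7, 2007.

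\bibitem{herbster} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.

\bibitem{capon} J.~Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol.~57, no.~8, 1969.

\bibitem{tang} G.~Tang and A.~Nehorai, ``Performance analysis for sparse support recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, 2010.

\end{thebibliography}

\end{document}
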